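# Boltzmann Exploration Tuned Right

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann exploration has a single parameter, the learning rate, which is notoriously hard to tune. How small can the regret be made by tuning it? What does the best schedule look like? What is lost by only ever lowering the temperature? We answer these questions for stochastic $K$-armed bandits with matching upper and lower bounds. Our main result is that the minimax regret over all schedules fixed in advance is of order $\min\{\sqrt{KT\log K},\,K^{1/3}T^{2/3}\}$. It is attained without knowing the horizon $T$, so the basic policy has a better worst case than the Boltzmann–Gumbel variant designed to repair it. The same schedule attains the best distribution-dependent bound that can hold at all scales of the gaps, which is of order $K\log T\int_0^\infty\log\sum_i e^{-\eta\Delta_i}\,d\eta$. If the rewards only have finite variance, a linearly growing learning rate still gives regret $O(\sqrt{KT\log K})$ with plain empirical means, and this shape is essentially forced. Finally, we determine the exact price of annealing. Among nondecreasing learning rates, even data-dependent ones, the optimal regret exponent on every problem is $1-\Delta_{\min}/\Delta_{\max}$.

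## 1 Introduction

Drawing actions from a softmax of their estimated values is among the most common ways to explore in reinforcement learning. In a stochastic bandit problem, this policy draws arm $i$ in round $t$ with probability

$$p_{t,i}\propto e^{\eta_t\hat\mu_{t-1,i}},\tag{1}$$

where $\hat\mu_{t-1,i}$ is the average reward observed from the arm and $\eta_t$ is the *learning rate*, or inverse temperature.

Cesa-Bianchi, Gentile, Lugosi and Neu [8] asked what the right tuning of $\eta_t$ is. They showed that slowly growing sequences explore too much and that quickly growing ones can suffer linear regret. Their positive result for (1) needs both the horizon and the gap. They concluded that the policy is no better than $\varepsilon$-greedy, and proposed *Boltzmann–Gumbel exploration* (BGE), which gives each arm its own learning rate and has worst-case regret of order $\sqrt{KT}\log K$. Maillard sampling [5, 16] improves on this, again with arm-specific rates. Closest to our work, Gupta et al. [11] alternate Boltzmann phases with phases of pure exploration and obtain regret $O(K\log^{1+\alpha}T)$ on a fixed problem, for any $\alpha>0$. Overman and Bayati [15] show that annealed softmax has small Bayes regret when the prior supplies many near-optimal arms. None of these works determines the best regret that (1) can achieve.

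In this paper, we determine it up to universal constants for schedules fixed in advance, both in the worst case and as a function of the gaps. We also determine the best exponent for monotone rules that may use all the data. The results separate two possible explanations for the failures found in [8]. Ignoring the uncertainty of the estimates costs only a factor $\sqrt{\log K}$ in the worst case. Never raising the temperature costs a power of $T$, and no use of uncertainty estimates in setting $\eta_t$ can prevent this.

Our upper bounds rest on one observation. Once the optimal arm is known to accuracy $2x$, rounds with learning rate $1/x$ draw it often enough to improve the accuracy to $x$. Our lower bounds show that such rounds are indispensable, and that each can cost about $x\log K$.

## 2 The stochastic multi-armed bandit problem

There are $K\ge2$ arms with means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$, whose order is unknown to the learner. The gaps are $\Delta_i=\mu_1-\mu_i$. We write $\Delta=\Delta_{\min}=\Delta_2$ and $\Delta_{\max}=\Delta_K$. Each arm has a *tape* of i.i.d. rewards, the tapes are independent, and the $n$-th draw of an arm returns the $n$-th entry of its tape.

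The learner draws each arm once, and then draws $I_t$ according to (1) with some $\eta_t\ge0$. Let $N_{t,i}$ be the number of draws of arm $i$ in the first $t$ rounds. The regret is

$$R_T=\sum_{i=2}^K\Delta_i\,\mathbb E[N_{T,i}],$$

and we always assume $T\ge K$. A *rule* chooses $\eta_t$ as any function of the past, possibly at random. A *schedule* is a sequence $(\eta_t)$ chosen before the game, possibly at random. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

We consider three nested classes of problems. A problem is *bounded* if the rewards lie in $[0,1]$. It is *subgaussian* if every reward $X$ satisfies $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2/2}$ for all $s$. It has *finite variance* if all variances are at most $1$.

Let $\xi_{i,n}$ be the average of the first $n$ entries of tape $i$ minus $\mu_i$, and let $D_i(n)=\sup_{m\ge n}|\xi_{i,m}|$. The maximal inequalities for exponential supermartingales and for reverse martingales give, respectively,

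$$\mathbb P[D_i(n)\ge y]\le2e^{-ny^2/2}\ \text{ (subgaussian)},\qquad \mathbb P[D_i(n)\ge y]\le\frac1{ny^2}\ \text{ (finite variance)}.\tag{2}$$

Finite variance also implies

$$\sum_{n\ge1}\mathbb P[\xi_{i,n}\ge y]\le\frac2y\sum_{n\ge1}\mathbb E\Big(\xi_{i,n}-\frac y2\Big)_+=\frac2y\,\mathbb E\sup_{n\ge1}n\Big(\xi_{i,n}-\frac y2\Big)_+\le\frac2{y^2}.\tag{3}$$

The equality is Spitzer's identity [18]. The last step is Kingman's bound [13]: a random walk with drift $-d<0$ and step variance at most $1$ has expected maximum at most $1/(2d)$.

Our distribution-dependent results involve the quantities

$$Z(\eta)=\sum_{i=1}^Ke^{-\eta\Delta_i},\qquad g(\eta)=-\frac{d}{d\eta}\log Z(\eta),\qquad H=K\int_0^\infty\log Z(\eta)\,d\eta .$$

Note that $g(\eta)$ is the expected regret of one round of (1) when the estimates are exact. We have

$$\max\Big\{\frac{\pi^2K}{12\Delta},\ \frac{\log^2K}{2}\sum_{i\ge2}\frac1{\Delta_i}\Big\}\le H\le\frac{K(1+\log^2K)}{\Delta}.\tag{4}$$

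The first lower bound uses $Z(\eta)\ge1+e^{-\eta\Delta}$. The second follows from concavity, which gives
$$\log Z(\eta)\ge\frac1{K-1}\sum_{i\ge2}\log\big(1+(K-1)e^{-\eta\Delta_i}\big)\ge\frac1K\sum_{i\ge2}(\log K-\eta\Delta_i)_+ .$$
The upper bound uses $\log Z(\eta)\le\min\{\log K,Ke^{-\eta\Delta}\}$.

## 3 What tuning cannot do

We begin with the limitations of the policy. Singh et al. [17] showed that a data-dependent learning rate can draw every arm infinitely often while becoming greedy in the limit. The negative results of [8] concern deterministic sequences and two arms. It is therefore natural to hope that a carefully designed data-dependent annealing rule has small regret. We first rule this out, and then turn to arbitrary schedules.

### 3.1 Annealing has polynomial regret, however it uses the data

Call a rule *annealing* if it does not depend on the horizon and its learning rates are always nondecreasing in $t$.

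**Theorem 1.** *Suppose that an annealing rule has regret $o(T)$ on every Bernoulli problem with means in $(0,1)$. Then, on every such problem,*

$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge1-\frac{\Delta_{\min}}{\Delta_{\max}} .$$

*Conversely, the annealing rule $\eta_t=\min_i\sqrt{N_{t-1,i}}$ has regret $O\big(T^{1-\Delta_{\min}/\Delta_{\max}}\log^2T\big)$ on every subgaussian problem.*

With three or more arms, the exponent can be arbitrarily close to $1$. The reason is that the temperature must stay high enough to revisit the worst arm, which is far too high for the second-best arm. The use of the Borel–Cantelli lemma below recalls the necessary condition on cooling schedules in simulated annealing [12].

*Proof.* We first show that every arm is drawn infinitely often almost surely. The event that arm $i$ is drawn at most $n$ times in total depends on tape $i$ only through its first $n$ entries. If this event had positive probability, it would still have positive probability after changing $\mu_i$ to make arm $i$ optimal. The regret on that problem would be linear.

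Hence all estimates converge to the true means, and $\sum_tp_{t,K}=\infty$ by the conditional Borel–Cantelli lemma. We may assume $\Delta<\Delta_{\max}$. For small $\delta>0$, put
$$a=\frac{1+\delta}{\Delta_{\max}-\delta},\qquad\rho=1-a(\Delta+\delta)\in(0,1).$$
Almost surely, for all large $t$,

$$p_{t,K}\le e^{-\eta_t(\Delta_{\max}-\delta)}\qquad\text{and}\qquad1-p_{t,1}\ge\tfrac12e^{-\eta_t(\Delta+\delta)} .$$

The first inequality forces $\eta_t\le a\log t$ for infinitely many $t$. For large such $t$, monotonicity and the second inequality give

$$V_t:=\sum_{s=K+1}^t(1-p_{s,1})\ge\frac t2\cdot\frac12t^{-a(\Delta+\delta)}=\frac{t^\rho}4 .$$

Thus $V_{2^k}\ge2^{k\rho}/8$ for infinitely many $k$. Since $R_T\ge\Delta\,\mathbb EV_T$, we get $\sum_k2^{-k\rho}R_{2^k}=\infty$, so the upper limit in the statement is at least $\rho$. Now let $\delta\to0$.

For the converse, condition on the tapes and consider the rounds in which $\min_iN_{t-1,i}=m$. In these rounds every estimate is within $D=\max_iD_i(m)$ of its mean. So each arm has probability at least $K^{-1}e^{-\sqrt m(\Delta_{\max}+2D)}$, and the expected number of these rounds is at most $K^2e^{\sqrt m(\Delta_{\max}+2D)}$. Each of them draws a suboptimal arm with probability at most $Ke^{-\sqrt m(\Delta-2D)}$. By (2), $\mathbb Ee^{4\sqrt mD}\le CK$. Therefore

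$$R_T\le K+CK^4\sum_{m\ge1}e^{-\sqrt m\Delta}\min\big\{T,e^{\sqrt m\Delta_{\max}}\big\}.$$

Each term with $\sqrt m\le(\log T)/\Delta_{\max}$ is at most $T^{1-\Delta/\Delta_{\max}}$. Comparison with an integral shows that the remaining terms sum to $O(T^{1-\Delta/\Delta_{\max}}\log T)$. ∎

### 3.2 Lower bounds for every schedule

We now drop monotonicity. For a given schedule, define

$$n_T(y)=\mathbb E\,\#\{K<t\le T:\eta_t\le y\},\qquad E_T(x)=\sum_{t=K+1}^T\mathbb Ee^{-x\eta_t}=\int_0^\infty xe^{-xy}n_T(y)\,dy .$$

The next lemma says that a good schedule can have neither too many nor too few small learning rates.

**Lemma 1.** *The following hold for every schedule.*

*(a) If $R_T\le R$ on all bounded problems, then $n_T(y)\le3R(1+y/\log K)$ for all $y>0$.*

*(b) Let $0<x\le1/8$ and $m=x^{-2}+2E_T(x)/K$. Consider the problem with one Bernoulli arm of mean $\frac12+2x$ and $K-1$ arms that always pay $\frac12$. If $m\le T/4$, then the regret on this problem is at least $\frac{xT}4e^{-128x^2m}$.*

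*Proof.* (a) Let one arm always pay $1$ and the others $1-\delta$, where $\delta=\min\{1,(\log K)/y\}$. If $\eta_t\le y$, then $(K-1)e^{-\eta_t\delta}\ge1/2$, so a suboptimal arm is drawn with probability at least $1/3$. Hence $R\ge\delta\,n_T(y)/3$.

(b) Let $\mathbb P_+$ be the law of the game on the stated problem. Let $\mathbb P_-$ be its law when the Bernoulli mean is $\frac12-2x$ instead, and let $N$ count the draws of that arm. Whenever its estimate is below $\frac12-x$, it is drawn with probability at most $e^{-x\eta_t}/(K-1)$. Hoeffding's inequality then gives

$$\mathbb E_-N\le1+\sum_{n\ge1}e^{-2nx^2}+\frac{E_T(x)}{K-1}\le m .$$

So the event $G=\{N<T/2\}$ has $\mathbb P_-[G]\ge1/2$. The Kullback–Leibler divergence between the two Bernoulli laws is at most $64x^2$. The standard change of measure (see [10]) yields

$$64x^2m\ge\mathrm{KL}(\mathbb P_-,\mathbb P_+)\ge\mathbb P_-[G]\log\frac1{\mathbb P_+[G]}-\log2 .$$

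Thus $\mathbb P_+[G]\ge\frac14e^{-128x^2m}$, and the regret is at least $xT\,\mathbb P_+[G]$. ∎

Balancing the two parts gives the rate

$$\Phi_{K,T}=\min\big\{\sqrt{KT\log K},\ K^{1/3}T^{2/3}\big\}.$$

**Theorem 2.** *For every schedule, even one that depends on $T$, there is a bounded problem with $R_T\ge c\,\Phi_{K,T}$.*

*Proof.* Write $\Phi=\Phi_{K,T}$. If $\Phi^2<512T$, the claim follows from the lower bound $c\sqrt{KT}$ that holds for every algorithm on Bernoulli problems [4, 6].

Otherwise, put $x=\Phi/(8T)\le1/8$. We may assume that $R_T\le\Phi$ on all bounded problems. Lemma 1(a) gives $E_T(x)\le3\Phi\big(1+1/(x\log K)\big)$, so

$$\frac{x^2E_T(x)}K\le\frac{3\Phi^3}{64KT^2}+\frac{3\Phi^2}{8KT\log K}<\frac12 .$$

Therefore $m\le2/x^2=128T^2/\Phi^2\le T/4$, and Lemma 1(b) gives regret at least $e^{-256}\Phi/32$. ∎

A distribution-dependent lower bound needs more care, because a schedule can be tailored to one known scale of the gaps, as in Theorem 2 of [8]. We therefore fix the proportions between the gaps and let their scale vary. For $\lambda\in(0,1]$, let $R_T(\lambda)$ be the regret on the problem in which arm $i$ always pays $1-\lambda\Delta_i$. The value of $H$ for this problem is $H(\lambda)=H/\lambda$.

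**Theorem 3.** *Let $a<1$. Suppose that a horizon-free schedule has regret $O(T^a)$ on every bounded problem. Then, for every vector of gaps,*

$$\limsup_{\lambda\downarrow0}\ \limsup_{T\to\infty}\ \frac{R_T(\lambda)}{H(\lambda)\log T}\ge\frac{1-a}{512}.$$

The proof is in Appendix A.1. By (4), a fixed schedule thus loses a factor of order at least $\log^2K$ against the Lai–Robbins rate $\sum_{i\ge2}(\log T)/\Delta_i$ [14], whatever the proportions between the gaps.

## 4 Boltzmann exploration tuned right

We now give one deterministic schedule that matches Theorems 2 and 3 at once. It depends only on $K$. It repeatedly sweeps from high to low temperature, going one step further each time, and it never resets the estimates. Returning periodically to exploration is also the idea behind [11]. Here the rate comes from passing through all the intermediate temperatures.

Let $A$ be a sufficiently large universal integer, and let $L_k=\min\{2^k,\lceil\log K\rceil\}$. The *reheating schedule* runs in cycles $k=0,1,2,\dots$, where cycle $k$ consists of:

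1. blocks $j=0,1,\dots,k$, in this order, where block $j$ has $AK4^j$ rounds, with learning rate $0$ if $j=0$ and $2^j$ otherwise;
2. a *cold block* of $KL_k4^k$ rounds with learning rate $2^k\lceil\log K\rceil$.

**Theorem 4.** *On every subgaussian problem and for all $T\ge K$, the reheating schedule satisfies*

$$R_T\le C\min\big\{H\log T,\ \sqrt{KT\log K},\ K^{1/3}T^{2/3}\big\}.$$

Together with Theorem 2, this settles the worst case.

**Corollary 1.** *On bounded or subgaussian problems, the minimax regret of Boltzmann exploration over all schedules is $\Theta(\Phi_{K,T})$, whether or not the horizon is known.*

The two terms of $\Phi_{K,T}$ cross at $T=K\log^3K$. Below this horizon, the best schedule has the familiar rate of uniform exploration, in line with the comparison to $\varepsilon$-greedy in [8]. Above it, the basic policy improves by a factor $\sqrt{\log K}$ on BGE, whose rate $\sqrt{KT}\log K$ is tight by Theorem 4 of [8]. It stays a factor $\sqrt{\log K}$ above the rate of MOSS [3], and no schedule closes this gap. The bound $H\log T$ is better in $T$ than the bound $\sum_i(\log^2T)/\Delta_i$ of BGE. It is worse in $K$, which Theorem 3 shows to be unavoidable.

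We next consider heavy tails. The usual approach replaces the empirical mean by a robust estimator [7]. In this way, [8] obtain regret of order $\sqrt{KT}\log K$ under a second-moment condition. The following result gives a smaller bound with no change to (1). For a positive integer $M$, the *linear ramp* starts at learning rate $0$ and increases it by one every $M$ rounds.

**Theorem 5.** *On every finite-variance problem, the linear ramp satisfies*

$$R_T\le C\Big(M\log K+\frac{KT}M\Big).$$

*In particular, $M=\lceil\sqrt{KT/\log K}\rceil$ gives $R_T\le C\sqrt{KT\log K}$. Running ramps of lengths $K,2K,4K,\dots$ in succession, each tuned to its own length, gives this bound for all $T$ simultaneously.*

With $\alpha=1/M$, the bound reads $(\log K)/\alpha+\alpha KT$, which is the guarantee of Exp3 [4]. Indeed, the ramp is Exp3 with the importance-weighted reward sums replaced by $t\hat\mu_{t,i}$, up to rounding. For fixed $M$ the bound is linear in $T$, as Theorem 1 of [8] suggests it must be. Yet for a known horizon $T\ge K\log^3K$, this monotone schedule is minimax optimal among all schedules.

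A linear ramp has $n_T(y)$ of order $My$. Under heavy tails, every optimal schedule must distribute its small learning rates in the same way.

**Proposition 1.** *For every $B\ge1$ there are $c_B,C_B>0$ with the following property. If a schedule has $R_T\le B\sqrt{KT\log K}$ on all finite-variance problems, and $M=\sqrt{KT/\log K}$, then*

$$c_BMy\le n_T(y)\le C_BMy\qquad\text{whenever}\quad C_B\log K\le y\le c_BM/K .$$

The proof is in Appendix A.4.

## 5 Analysis

This section proves Theorems 4 and 5. We first give a decomposition that holds for any schedule, in the spirit of [2, 8], and then control its terms for our two schedules. For $t>K$, define

$$e_t=\big(\mu_1-\max_i\hat\mu_{t-1,i}\big)_+,\qquad U_t=\big\{i\ge2:\hat\mu_{t-1,i}<\mu_1-\tfrac34\Delta_i\big\},\qquad r_t=\sum_{i\in U_t}p_{t,i}\Delta_i .$$

A suboptimal arm can be drawn for three reasons.

- It may be overestimated, meaning that it lies outside $U_t$. Such draws correct themselves, whatever the schedule.
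- All the estimates may be too low, so that $e_t$ is large. Small learning rates are needed to repair this.
- The learning rate may be too small to separate the arm from the empirical leader.

**Lemma 2.** *On every finite-variance problem,*

$$R_T\le K+\min\big\{32K/\Delta,\ 12\sqrt{KT}\big\}+\sum_{t=K+1}^T\mathbb Er_t,\tag{5}$$

$$r_t\le\min\{1,4e_t\}\,\mathbb I_{\{4e_t\ge\Delta\}}+\min\Big\{1,\frac4{\eta_t}\log Z(\eta_t/4)\Big\},\tag{6}$$

*where the last term is $1$ if $\eta_t=0$.*

*Proof.* The number of draws of arm $i\ge2$ made while $i\notin U_t$ is at most $\#\{n:\xi_{i,n}\ge\Delta_i/4\}$. By (3), its expectation is at most $32/\Delta_i^2$. These draws therefore cost at most $32K/\Delta$. They also cost at most $\delta T+32K/\delta$ for any $\delta>0$. This proves (5).

The arms with $\Delta_i\le4e_t$ contribute at most the first term of (6) to $r_t$. Any other arm in $U_t$ trails the empirical leader by at least $\Delta_i/2$, so $p_{t,i}\le e^{-\eta_t\Delta_i/2}$. Let $Y$ equal $\Delta_{I_t}$ if such an arm is drawn, and $0$ otherwise. Conditionally on the past, Jensen's inequality gives
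$$\frac{\eta_t}4\,\mathbb EY\le\log\mathbb Ee^{\eta_tY/4}\le\log Z(\eta_t/4).\qquad∎$$

The main work is to bound the underestimation. The next two lemmas do so and are proved in the appendix.

**Lemma 3.** *Run the reheating schedule on a subgaussian problem. For every round $t$ of cycle $k$ and every $x\in(0,1]$,*

$$\mathbb P[e_t\ge x]\le256\,(2^kx)^{-4}.$$

**Lemma 4.** *Run a linear ramp on a finite-variance problem, after any deterministic initial schedule, and put $\varepsilon=K/M$. For every round $t$ of the ramp and every $x$ with $1/\eta_t\le x\le1$,*

$$\mathbb P[\hat\mu_{t-1,i}<\mu_1-2x]\le C\varepsilon/x\qquad\text{if }\Delta_i\le x,\tag{7}$$

$$\mathbb P[e_t>2x]\le C(\varepsilon/x)^{3/2}\qquad\text{if }\Delta\le x.\tag{8}$$

### 5.1 The proof of Theorem 4

Cycle $k$ has at most $CKL_k4^k$ rounds. In each of them, Lemma 3 bounds the expectation of the first term of (6) by

$$\int_0^1\mathbb P\big[4e_t\ge\max\{y,\Delta\}\big]\,dy\le C\min\{2^{-k},16^{-k}\Delta^{-3}\}.$$

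Over the cycle, this term contributes at most

$$CKL_k\min\{2^k,4^{-k}\Delta^{-3}\}.\tag{9}$$

The second term of (6), summed over the cycle, is at most

$$CK\min\Big\{4^k,\ 1+\sum_{j=1}^k2^j\log Z(2^{j-2})\Big\}+4K2^k\min\big\{L_k,\log Z(2^{k-2})\big\},\tag{10}$$

where the last summand accounts for the cold block.

*Worst-case bounds.* Since $Z\le K$, both (9) and (10) are at most $CKL_k2^k$. If round $T$ lies in cycle $k$, summing over cycles gives $\sum_t\mathbb Er_t\le CKL_k2^k$. The length of the previous cold block, or of the initialization if $k=0$, shows that $KL_k4^k\le8T$. Hence

$$(KL_k2^k)^2\le8KT\lceil\log K\rceil,\qquad(KL_k2^k)^3=K\,(KL_k4^k)^2\,\frac{L_k}{2^k}\le64KT^2 .$$

Since $K\le\sqrt{KT}\le C\Phi_{K,T}$, inequality (5) gives $R_T\le C\Phi_{K,T}$.

*Distribution-dependent bound.* The function $\log Z$ is decreasing, so $K\sum_{j\ge0}2^j\log Z(2^{j-2})\le8H$. By (4), $K\le K/\Delta\le CH$. Thus (10) is at most $CH$ in each of the at most $C\log T$ cycles. The sum of (9) over all $k$ is at most $CK(\log K)/\Delta\le CH\log T$. The remaining terms of (5) are at most $CH$. ∎

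### 5.2 The proof of Theorem 5

It suffices to show that $\sum_t\mathbb Er_t\le C(M\log K+KT/M)$ over a ramp of at most $T$ rounds. All three claims then follow from (5), the last by summing a geometric series. The rounds with learning rate $0$ contribute at most $M$.

Fix a round with $\eta=\eta_t\ge1$. Summing (6) directly would lose a factor $\log T$. To avoid this, we use all the arms in the denominator of (1), and not only the leader. Define

$$\hat Z=\sum_ie^{\eta(\hat\mu_{t-1,i}-\mu_1)},\qquad V=\frac1\eta\log\frac{Z(2\eta)}{\hat Z}.$$

Let $1/\eta\le x\le1$. Apply (7) with $\max\{x,\Delta_i\}$ in place of $x$. It shows that the $i$-th term of $\hat Z$ is at least $e^{-2\eta x}e^{-2\eta\Delta_i}$, except with probability $C\varepsilon/x$. By Markov's inequality, the exceptional arms carry at most half of $Z(2\eta)$, except with probability $C\varepsilon/x$. Since $\log2\le\eta x$, we obtain

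$$\mathbb P[V>3x]\le C\varepsilon/x\qquad(1/\eta\le x\le1).\tag{11}$$

For $i\in U_t$ we have $p_{t,i}\le e^{-3\eta\Delta_i/4}/\hat Z$. Put $u=Z(\eta/2)/Z(2\eta)-1$. By Jensen's inequality,

$$\frac\eta4r_t\le\log\Big(1+\sum_{i\in U_t}p_{t,i}\big(e^{\eta\Delta_i/4}-1\big)\Big)\le\log\Big(1+\frac{Z(\eta/2)-Z(3\eta/4)}{\hat Z}\Big)\le\log\big(1+e^{\eta V}u\big).$$

The right-hand side is at most $e^3\log(1+u)$ if $\eta V\le3$, and at most $\eta V+\log(1+u)$ otherwise. Thus

$$r_t\le\frac{4e^3}\eta\log(1+u)+Y,\qquad\text{where }Y=4V\,\mathbb I_{\{V>3/\eta\}}.$$

On the other hand, (6) gives $r_t\le W+b$, where

$$W=\min\{1,4e_t\}\,\mathbb I_{\{4e_t\ge\Delta,\ e_t>2/\eta\}},\qquad b=\frac{16\log K}\eta .$$

Combining these two bounds with $r_t\le1$, we get

$$r_t\le\frac{4e^3}\eta\int_{\eta/2}^{2\eta}g(v)\,dv+\min\{Y,b,1\}+W.\tag{12}$$

We sum the three terms in turn, using that each integer $\eta\ge1$ occurs in at most $M$ rounds.

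*First term.* The sum of $1/\eta$ over the integers $\eta\in[v/2,2v]$ is at most $4$, and $\int_0^\infty g=\log K$. So the total is at most $CM\log K$.

*Second term.* For $y\le1$, inequality (11) with $x=\max\{y/12,1/\eta\}$ gives $\mathbb P[Y>y]\le C\varepsilon/y$. Hence

$$\mathbb E\min\{Y,b,1\}\le C\varepsilon\Big(1+\log_+\frac{16\log K}{\varepsilon\eta}\Big).$$

Since $\sum_{\eta\ge1}\log_+(z/\eta)\le z$ for all $z>0$, the total is at most $C(\varepsilon T+M\log K)$.

*Third term.* For $0<y\le1$, we have $\mathbb P[W\ge y]\le\mathbb P[e_t>2x]$ with $x=\max\{y/10,\Delta/10,1/\eta\}$. For $y\le10\Delta$, this is at most $C\varepsilon/\Delta$, by (7) applied to arm $1$. For $y>10\Delta$, it is at most $\min\{1,C(\varepsilon/y)^{3/2}\}$, by (8). Integrating over $y$ gives $\mathbb EW\le C\varepsilon$, so the total is at most $C\varepsilon T$.

Recalling that $\varepsilon=K/M$ completes the proof. ∎

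## 6 Discussion

Our bounds for schedules match up to universal constants. We have not optimized these constants, and the values given by the proofs are large. The results therefore identify the shape of a good schedule rather than a numerical tuning, and we report no experiments. Rules that are both data-dependent and non-monotone are outside the scope of our lower bounds.

## A Technical proofs

### A.1 The proof of Theorem 3

Let $\nu_T$ be the measure on $[0,\infty)$ with $\nu_T[0,y]=n_T(y)/\log T$. Fix $x\le1/8$. By Lemma 1(b) and the regret assumption, for each $T$ either $m>T/4$ or $e^{-128x^2m}=O(T^{a-1})$. Hence

$$\liminf_{T\to\infty}\int e^{-x\eta}\,\nu_T(d\eta)\ge\frac\beta{x^2},\qquad\text{where }\beta=\frac{(1-a)K}{256}.\tag{13}$$

Suppose that the double upper limit in the theorem is below some $\kappa<\infty$. A round with learning rate $\eta$ adds $\lambda g(\lambda\eta)$ to $R_T(\lambda)$. So there is a $\lambda_0>0$ such that

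$$\limsup_{T\to\infty}\int g(\lambda\eta)\,\nu_T(d\eta)\le\frac{\kappa H}{\lambda^2}\qquad\text{for all }\lambda\le\lambda_0.\tag{14}$$

We have $\frac\Delta Ke^{-\eta\Delta}\le g(\eta)\le Ke^{-\eta\Delta}$. Thus, for each $\lambda\le\lambda_0$, the integrals $\int e^{-\lambda\Delta\eta}\nu_T(d\eta)$ are bounded in $T$. In particular, a subsequence of $(\nu_T)$ converges vaguely.

The limit satisfies the bound in (14), because $g$ is continuous and nonnegative. It also satisfies the bound in (13), because choosing $\lambda\Delta<x$ shows that the tails of those integrals are uniformly small. Let $\nu$ be the restriction of the limit to $[1,\infty)$. This removes only finite mass, so for some $x_0>0$,

$$\int e^{-x\eta}\,\nu(d\eta)\ge\frac\beta{2x^2}\quad(x\le x_0),\qquad\int g(\lambda\eta)\,\nu(d\eta)\le\frac{\kappa H}{\lambda^2}\quad(\lambda\le\lambda_0).$$

For $s>0$, we now estimate in two ways the integral

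$$J(s)=\int_0^\infty g(u)\int e^{-s\eta/u}\,\nu(d\eta)\,\frac{du}u=\int_0^\infty e^{-s/\lambda}\int g(\lambda\eta)\,\nu(d\eta)\,\frac{d\lambda}\lambda .$$

The two forms agree by Tonelli's theorem and the substitution $u=\lambda\eta$. The first form gives
$$s^2J(s)\ge\frac\beta2\int_{s/x_0}^\infty ug(u)\,du,$$
and the right-hand side tends to $\beta H/(2K)$ as $s\to0$, by integration by parts.

In the second form, the range $\lambda\le\lambda_0$ contributes at most $\kappa H\int_0^\infty e^{-s/\lambda}\lambda^{-3}d\lambda=\kappa H/s^2$. For $\lambda>\lambda_0$ and $\eta\ge1$ we have $g(\lambda\eta)\le Ke^{-(\lambda-\lambda_0)\Delta}e^{-\lambda_0\Delta\eta}$, so the contribution of this range is bounded uniformly in $s$. Letting $s\to0$ gives $\kappa\ge\beta/(2K)=(1-a)/512$. ∎

### A.2 The proof of Lemma 3

For $j\ge0$, let $\tau_{i,j}$ be the smallest integer $n\ge1$ with $D_i(n)\le2^{-j}$. Delays at successive accuracies add up, so we need to control these times jointly.

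**Lemma 5.** *On a subgaussian problem, for all integers $0\le a\le b$, the variable $Y_i=\sum_{j=a}^b4^{-j}\tau_{i,j}$ satisfies $\mathbb Ee^{Y_i/360}\le e^{C(b-a+1)}$.*

*Proof.* Drop the index $i$. Let $S_n=n\xi_n$ and $S_0=0$, and for $l\ge0$ define

$$\zeta_l=2^{-l/2}\max_{2^l\le n<2^{l+1}}|S_n-S_{2^l-1}| .$$

These variables are independent, and $\mathbb P[\zeta_l^2>z]\le2e^{-z/2}$. For $2^m\le n<2^{m+1}$, the Cauchy–Schwarz inequality and $\sum_{r\ge0}2^{-r/2}\le4$ give

$$\frac{S_n^2}n\le y_m:=4\sum_{l\le m}2^{(l-m)/2}\zeta_l^2 .$$

If $n=\tau_j-1$ lies in $[2^m,2^{m+1})$, then $|\xi_n|>2^{-j}$, and so $2^m4^{-j}\le y_m$. Therefore

$$4^{-j}(\tau_j-1)\le2\sum_m2^m4^{-j}\,\mathbb I_{\{2^m4^{-j}\le y_m\}} .$$

For fixed $m$, the sum of $2^m4^{-j}\,\mathbb I_{\{2^m4^{-j}\le y_m\}}$ over $j\in[a,b]$ is at most $\frac43\min\{y_m,2^{m-2a}\}$. It vanishes unless $y_m\ge2^{m-2b}$. Separating the terms with $m<2a$, we obtain

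$$Y\le4+\frac{16}3\sum_{m\ge2a}\big(y_m-2^{m-2b-1}\big)_+ .$$

Put $h_l=2^{l-2b-5}$ and $v_l=\min\{1,2^{l/2-a}\}$. Since $4\sum_{l\le m}2^{(l-m)/2}h_l\le2^{m-2b-1}$, we have
$$\big(y_m-2^{m-2b-1}\big)_+\le4\sum_{l\le m}2^{(l-m)/2}(\zeta_l^2-h_l)_+ .$$
Exchanging the sums gives

$$Y\le4+90\sum_{l\ge0}v_l(\zeta_l^2-h_l)_+ .$$

For $0\le s\le1/4$, integrating the tail bound gives $\mathbb Ee^{s(\zeta_l^2-h)_+}\le1+8se^{-h/2}$. By independence,

$$\log\mathbb Ee^{Y/360}\le1+2\sum_{l\ge0}v_le^{-h_l/2}\le C(b-a+1).\qquad∎$$

We now prove Lemma 3. Say that level $j\ge0$ is *settled* once arm $1$ has been drawn $\tau_{1,j}$ times. From then on, its estimate is at least $\mu_1-2^{-j}$, so $e_t\le2^{-j}$. Level $-1$ is always settled. A round in block $j$ of any cycle is *active* if, at its start, level $j-1$ is settled and level $j$ is not. Let $w_j$ be the total number of such rounds.

**Step 1: there are few active rounds.** Put $\theta=1/(360(2e^3+1))$. We claim that for all $0\le a\le b$,

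$$\mathbb E\exp\Big(\theta\sum_{j=a}^b\frac{w_j}{K4^j}\Big)\le e^{C(b-a+1)}.\tag{15}$$

Condition on the tapes, so that the $\tau_{i,j}$ are fixed. In an active round of block $j$, call an arm $i\ne1$ *inflated* if its estimate exceeds $\mu_1+2^{-j}$. Inflated arms are drawn in at most $\sum_i\tau_{i,j}$ of these rounds. Let $F_j$ count the remaining ones.

In an active round, an arm that is not inflated is at most $e^3$ times as likely as arm $1$. For $j\ge1$, this holds because its estimate exceeds that of arm $1$ by at most $3\cdot2^{-j}$. For $j=0$, the draw is uniform. So, given that the drawn arm is not inflated, it is arm $1$ with probability at least $q=e^{-3}/K$.

Put $\theta_j=\theta/(K4^j)\le q/2$. Form a product over time that starts at $1$ and is multiplied by
$$e^{\theta_j}(1-\theta_j/q)^{\mathbb I_{\{I_t=1\}}}$$
in each round counted by some $F_j$ with $a\le j\le b$. This is a supermartingale, since $e^{\theta_j}(1-\theta_j)\le1$. Arm $1$ is drawn in at most $\tau_{1,j}$ active rounds of block $j$, and $1-z\ge e^{-2z}$ for $0\le z\le1/2$. By monotone convergence,

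$$\mathbb E\Big[\exp\Big(\sum_{j=a}^b\theta_jF_j\Big)\,\Big|\,\text{tapes}\Big]\le e^{2e^3\theta Y_1}.$$

The left-hand side of (15) is therefore at most $\mathbb E\exp\big(2e^3\theta Y_1+\frac\theta K\sum_iY_i\big)$. By convexity, this is at most $\max_i\mathbb Ee^{Y_i/360}$, and Lemma 5 gives (15).

**Step 2: a late level requires many active rounds.** For $j\le k$, call the pair $(k,j)$ *late* if level $j$ is not settled at the end of block $j$ of cycle $k$. Starting from a late pair $(k,j)$, we walk through late pairs $(k',j')$ as follows.

- If $j'\ge1$ and $(k',j'-1)$ is late, move to it.
- Otherwise, every round of block $j'$ in cycle $k'$ is active. Record this block. Stop if $k'=j'$, and otherwise move to $(k'-1,j')$, which is also late.

The walk stops at some $(a,a)$ with $a\le j$. It records one block in each of the cycles $a,\dots,k$, and all these blocks have indices in $[a,j]$. Hence

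$$\sum_{l=a}^j\frac{w_l}{K4^l}\ge A(k-a+1).$$

Choose $A$ so that $\theta A\ge C+\log16$, where $C$ is the constant in (15). Markov's inequality and a union bound over $a$ give

$$\mathbb P[(k,j)\text{ is late}]\le\sum_{a=0}^j16^{-(k-a+1)}\le16^{j-k}.$$

Applying this to cycle $k-1$, we get $\mathbb P[e_t>2^{-j}]\le16^{j+1-k}$ for every round $t$ of cycle $k$. This bound is trivial for $j\ge k-1$, so it holds for all $j\ge0$. Choosing $j$ with $2^{-j}<x\le2^{1-j}$ proves the lemma. ∎

### A.3 The proof of Lemma 4

We may assume $\varepsilon\le x$, since both bounds are trivial otherwise. Divide the ramp into stages. Stage $0$ consists of the $M$ rounds with learning rate $0$. Stage $j\ge1$ consists of the $2^{j-1}M$ rounds with learning rate in $[2^{j-1},2^j)$. Let $J\ge0$ satisfy $2^J\le1/x<2^{J+1}$. Since $\eta_t\ge1/x$, stages $0,\dots,J$ end before round $t$.

Fix an arm $i$ with $\Delta_i\le x$, and put $m_j=e^{-3}2^{j-3}/\varepsilon$. Let $G_j$ be the event that arm $i$ has been drawn at least $m_j$ times by the end of stage $j$. Define

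$$B_i=\bigcup_{j=0}^J\big\{D_i(m_j)>2^{-j-1}\big\}.$$

This event depends only on tape $i$, and (2) gives $\mathbb P[B_i]\le\sum_{j\le J}4^{j+1}/m_j\le C\varepsilon/x$. We will show that

$$\mathbb P\big[\hat\mu_{t-1,i}<\mu_1-2x,\ \overline{B_i}\,\big]\le C(\varepsilon/x)^{3/2}.\tag{16}$$

This gives (7) at once. For (8), note that $e_t>2x$ forces the estimates of both arms $1$ and $2$ below $\mu_1-2x$. Since $B_1$ and $B_2$ are independent, this has probability at most $C(\varepsilon/x)^2+C(\varepsilon/x)^{3/2}$.

It remains to prove (16). On that event, the estimation error of arm $i$ exceeds $x$, while $D_i(m_J)\le2^{-J-1}<x$. So $G_J$ fails. Either $G_0$ fails, or there is a $j\in[1,J]$ such that $G_{j-1}$ holds, $G_j$ fails and $D_i(m_{j-1})>x$. Stage $0$ is uniform, so the Chernoff bound gives $\mathbb P[\overline{G_0}]\le e^{-1/(8\varepsilon)}\le C\varepsilon^{3/2}$.

Now fix $j\in[1,J]$ and condition on a tape $i$ outside $B_i$. On $G_{j-1}$, the estimate of arm $i$ is at least $\mu_i-2^{-j}\ge\mu_1-2^{1-j}$ throughout stage $j$. Call another arm inflated if its estimate exceeds $\mu_1+2^{-j}$. The number of draws of inflated arms is at most
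$$\sum_{l\ne i}\#\{n:\xi_{l,n}>2^{-j}\}.$$
This variable is independent of tape $i$, and by (3) its mean is at most $2K4^j$. So it exceeds $s=2^{j-2}M$, which is half the length of the stage, with probability at most $8\varepsilon2^j$.

Each remaining draw in the stage is a draw of arm $i$ with conditional probability at least $q=e^{-3}/K$. By comparison with a binomial variable, the probability that there are at least $s$ such draws, of which fewer than $qs/2=m_j$ are of arm $i$, is at most $e^{-qs/8}\le C\varepsilon$. Altogether, outside $B_i$,

$$\mathbb P\big[G_{j-1}\setminus G_j\ \big|\ \text{tape }i\big]\le C\varepsilon2^j .$$

Finally, (2) and $\min\{1,z\}\le\sqrt z$ give $\mathbb P[D_i(m_{j-1})>x]\le C\sqrt{\varepsilon2^{-j}}/x$. So the left-hand side of (16) is at most

$$C\varepsilon^{3/2}+\frac{C\varepsilon^{3/2}}x\sum_{j=1}^J2^{j/2}\le C(\varepsilon/x)^{3/2}.\qquad∎$$

### A.4 The proof of Proposition 1

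Put $R=B\sqrt{KT\log K}=BM\log K$. Lemma 1(a) gives $n_T(y)\le6BMy$ for all $y\ge\log K$, which is the upper bound.

For the lower bound, we show that an arm trailing by $x$ must receive exploration proportional to $1/x$. This is the allocation used by inverse gap weighting [1, 9]. Let $L=T/(100R)=M/(100BK)$, and suppose that $1/L\le x\le1/6$. Let $K-1$ arms always pay $\frac12$, and let the optimal arm pay

$$\tfrac12+x+\tfrac1L-L\cdot\mathrm{Bernoulli}(L^{-2}).$$

This reward has mean $\frac12+x$ and variance at most $1$.

Let $n=\lfloor L/(6x)\rfloor$, so that $L/(12x)\le n\le L^2/6\le T/4$. With probability at least $n/(2L^2)\ge1/(24xL)$, the rare value appears among the first $n$ entries of the tape. On such a tape, the estimate of the optimal arm is at most $\frac12+2x-L/(2n)\le\frac12-x$ whenever its count lies in $[n,2n]$. The expected number of its draws at these counts is therefore at most $2E_T(x)/K$.

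Suppose this were at most $n/2$. Then, with conditional probability at least $1/2$, the count would never exceed $2n\le T/2$. The regret would be at least
$$x\cdot\frac T2\cdot\frac12\cdot\frac1{24xL}=\frac T{96L}>R,$$
a contradiction. Hence

$$E_T(x)\ge\frac{Kn}4\ge\frac M{4800Bx}.$$

Choose $s\ge1$, depending only on $B$, such that $6B(s+1)e^{-s}\le1/(9600B)$, and set $x=s/y$. For suitable $c_B$ and $C_B$, every $y$ in the stated range satisfies $y\ge\log K$ and $1/L\le x\le1/6$. By the upper bound,

$$E_T(x)\le n_T(y)+\int_y^\infty xe^{-xz}\,6BMz\,dz=n_T(y)+\frac{6BM(s+1)e^{-s}}x .$$

Combining the last two displays gives $n_T(y)\ge My/(9600Bs)$. ∎
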